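# Nonblocking Range Control of Fuzzy Discrete Event Systems under Fuzzy Observability and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Controllability and Observability Theorem of Qiu and Liu concerns fuzzy discrete event systems (FDESs) whose events are controllable and observable to some degree. It asks when a nonblocking supervisor can mark one prescribed fuzzy language. We solve the more general problem in which the marked behavior has to lie between two fuzzy languages. We first amend two conventions of the model: one makes the theorem false as stated, and the other excludes all partly observable behavior. The original problem remains a special case. We then give a necessary and sufficient condition for a supervisor to exist, valid for arbitrary fuzzy languages over a finite event set. For max-min automata with rational degrees, we decide this condition in doubly exponential time and, when it holds, construct a finite-state supervisor that is maximally permissive among all solutions. The problem is 2EXPTIME-complete, and doubly exponential memory is sometimes necessary. For max-product automata it is undecidable. As an application, we compute the best nonblocking approximation of an unachievable specification in the max-min case.

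## I. Introduction

A supervisor of a discrete event system (DES) restricts the events of a plant on the basis of what it has observed. The languages that it can produce are described by controllability [2] and observability [3]. To model plants with vague states, Lin and Ying [4] introduced fuzzy DESs. Supervisory control of these systems was developed by Qiu [5] and by Cao and Ying [6], [7]. Qiu and Liu [1] then allowed each event a degree of observability as well as a degree of controllability.

The main theorem of [1] treats a single specification $K$, under the hypothesis that every prefix of $K$ is marked by the plant. When $K$ fails its conditions, the theorem does not say what can be achieved instead. A designer usually has a required behavior $A$ and a tolerated behavior $B$, and accepts any nonblocking behavior between them. We call this the *range control problem*.

Several parts of this problem have been studied. Cao and Ying [7, Corollary 1] solved it for prefix-closed fuzzy languages with crisp observability and no marking, by means of an infimal superlanguage. That method does not extend to nonblocking control, where a least solution need not exist. Schmidt and Boutalis [8] computed extremal controllable fuzzy languages under full observation, and Deng and Qiu [9] studied control up to fuzzy simulation equivalence. For crisp finite automata, existence questions of this kind are decidable by the general methods of [12]. The closest results are those of Yin and Lafortune [10], [11], who synthesized maximally permissive nonblocking supervisors for crisp deterministic automata, in [11] with a lower bound.

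These results do not cover degrees of observability. Nor can one solve a crisp problem for each level cut separately, since the resulting supervisors have to be nested, and fuzzy observability links the levels further.

In this paper we obtain the following results, for the model of [1] amended as explained in Section III.

1. We characterize solvability of the range control problem for arbitrary fuzzy languages. The case $A=B$ gives a corrected form of the theorem of [1], without its hypothesis on prefixes.
2. For max-min automata with rational degrees, we construct a finite-state solution whenever a solution exists. No other solution is strictly more permissive, whatever memory and real degrees it uses. The cost is $2^{2^{O(n)}}$ for $n$ crisp states and a fixed event set.
3. We prove a matching lower bound on memory and determine the complexity of the problem and of two special cases. For max-product automata we prove undecidability.

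Two techniques are borrowed. Pruning a graph of state estimates, and inserting paths to remove blocking, follow [10], [11]. The doubly exponential lower bound uses the hidden checks of Reif [13], which Tabajara and Vardi [14] applied to synthesis from nondeterministic automata.

Section II fixes notation. Section III presents the model and the main theorem. Section IV gives the computing method, the lower bounds and an application, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

Let $E$ be a finite set of events and $\epsilon$ the empty string. A *fuzzy language* is a map $K:E^*\to[0,1]$. Inclusion, intersection and union mean pointwise $\le$, minimum and maximum. The prefix-closure of $K$ is $pr(K)(s)=\sup_t K(st)$.

*Definition 1:* A *plant* is a pair $(L,L_m)$ of fuzzy languages with $L_m\subseteq L$ and $L(s\sigma)\le L(s)$ for all $s\in E^*$, $\sigma\in E$.

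A *max-min automaton* with $n$ crisp states has an initial vector $q_0\in[0,1]^n$, an $n\times n$ matrix over $[0,1]$ for each event, and a marking vector $q_m$. Its fuzzy state after $s=\sigma_1\cdots\sigma_r$ is $q_0\odot s=q_0\odot\sigma_1\odot\cdots\odot\sigma_r$, where $\odot$ is the max-min matrix product. It defines a plant: $L(s)$ is the largest entry of $q_0\odot s$, and $L_m(s)=q_0\odot s\odot q_m^{\rm T}$. A finite set of marking vectors, as in [1], can be replaced by its entrywise maximum.

*Max-product automata* use multiplication in place of minimum. A specification is *given by* an automaton if it is the marked language of that automaton.

*Definition 2:* The maps $\Sigma_{uc},\Sigma_o:E\to[0,1]$ give the degrees of uncontrollability and observability. Let $E_o=\{\sigma:\Sigma_o(\sigma)>0\}$. Events outside $E_o$ are called *unobservable*, and the projection $P$ erases them. For $w\in E_o^*$, let $D(w)$ be the least observability degree of a letter of $w$, with $D(\epsilon)=1$. Put
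$$d(s)=D(P(s))>0,\qquad K^f(s)=d(s)K(s).$$

## III. Range Controllability and Observability Theorem

*Definition 3:* A *supervisor* is a map $S:E_o^*\to[0,1]^E$. It is *admissible* if, for all $s$ and $\sigma$,
$$d(s\sigma)\min\{\Sigma_{uc}(\sigma),L(s\sigma)\}\le S(P(s))(\sigma).\tag{1}$$
Its generated and marked languages are defined by $L_S(\epsilon)=L(\epsilon)$ and
$$L_S(s\sigma)=\min\{L_S(s),\,L^f(s\sigma),\,S(P(s))(\sigma)\},\tag{2}$$
$$L_{S,m}(s)=\min\{L_S(s)/d(s),\,L_m(s)\}.\tag{3}$$
It is *nonblocking* if
$$L_S=pr(L_{S,m})^f.\tag{4}$$
It has $r$ *memory states* if $S(w)$ is the output of a deterministic $r$-state machine after reading $w$.

*Definition 4:* Given fuzzy languages $A$ and $B$, a *solution* of the range control problem is an admissible nonblocking supervisor with $A\subseteq L_{S,m}\subseteq B$. A solution is *maximal* if no solution marks a strictly larger fuzzy language.

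*Remark 1:* The hypotheses of the theorem of [1] give $L(\epsilon)=L_m(\epsilon)=1$. In that case our definitions differ from those of [1] in two places, for the following reasons.

First, [1] sets $D(\epsilon)=0$, while keeping the value 1 for languages at the empty string. Its Theorem 1 then fails. Let $E=\{u,a\}$, $\Sigma_o(u)=0$, $\Sigma_o(a)=1$ and $\Sigma_{uc}=0$. Take the crisp languages $L=L_m=\{\epsilon,u,ua\}$ and $K=\{\epsilon,ua\}$. Since $pr(K)=L$, the controllability and observability conditions, (7) and (8) below, hold. The closure condition of [1], namely $K(s)=\min\{pr(K)^f(s),L_m(s)\}$ for $s\ne\epsilon$, also holds. But $L^f(u)=0$, so no supervisor generates $ua$.

Second, [1] marks $L_S\cap L_m$, without the division in (3). Then (4) applies the factor $d$ a second time and gives $L_S(s)\le d(s)L_S(s)$. Hence a nonblocking supervisor can never generate a string containing an event with $0<\Sigma_o(\sigma)<1$.

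*Remark 2:* When $L(\epsilon)=L_m(\epsilon)=1$, the problem under the literal conventions of [1] is a special case of ours. Set $L$ and $L_m$ to zero on strings that begin with an unobservable event, and set $B$ to zero where $d<1$. In either model a solution has $L_S=0$ on all these strings, so the two notions of marking and nonblocking agree. Moreover, raising $S(w)(\sigma)$ to at least $D(wP(\sigma))\Sigma_{uc}(\sigma)$ leaves $L_S$ unchanged and makes $S$ admissible in both senses.

Our first step removes the multiplication by $d$.

*Definition 5:* A *decision* is a map $\gamma:E\to[0,1]$ with $\gamma\ge\Sigma_{uc}$. A *policy* $T$ assigns a decision to each $w\in E_o^*$. Put $N_T(\epsilon)=L(\epsilon)$ and
$$N_T(s\sigma)=\min\{N_T(s),\,L(s\sigma),\,T(P(s))(\sigma)\}.\tag{5}$$
The policy is *proper* if the following hold.

- (P1) If $N_T(s)>0$ and $d(s\sigma)<d(s)$, then $\min\{L(s\sigma),T(P(s))(\sigma)\}\le N_T(s)$.
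- (P2) $N_T=pr(N_T\cap L_m)$.

*Lemma 1:* Define $S_T(w)(\sigma)=D(wP(\sigma))\,T(w)(\sigma)$. If $T$ is proper, then $S_T$ is admissible and nonblocking, and it marks $N_T\cap L_m$. Every admissible nonblocking supervisor has the same languages as $S_T$ for some proper $T$.

*Proof:* Every $S_T$ is admissible. Given an admissible $S$, put
$$T(w)(\sigma)=\max\bigl\{\Sigma_{uc}(\sigma),\ \min\{1,\,S(w)(\sigma)/D(wP(\sigma))\}\bigr\}.$$
By (1), the supervisors $S$ and $S_T$ give the same minimum with $L^f(s\sigma)$ in (2), so $L_S=L_{S_T}$.

Now let $T$ be any policy and $M=L_{S_T}/d$. Write $\rho=d(s)/d(s\sigma)\ge1$ and $\lambda=\min\{L(s\sigma),T(P(s))(\sigma)\}$. Then (2) reads $M(s\sigma)=\min\{\rho M(s),\lambda\}$, and (4) reads $M=pr(M\cap L_m)$.

Suppose that (4) holds. Then $M(s\sigma)\le M(s)$, so $M(s\sigma)=\min\{M(s),\lambda\}$ and $M=N_T$. If $\rho>1$ and $M(s)>0$, then $M(s\sigma)<\rho M(s)$, which forces $\lambda=M(s\sigma)\le M(s)$. Thus $T$ is proper.

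Conversely, (P1) gives $\min\{\rho N_T(s),\lambda\}=\min\{N_T(s),\lambda\}$ in every case. So $M=N_T$ by induction, and (P2) gives (4). ∎

Intuitively, only the order of the observability degrees matters, and it acts through (P1). From now on, a proper policy with $A\subseteq N_T\cap L_m\subseteq B$ is also called a solution.

*Lemma 2:* Let $V\subset[0,1]$ be finite and contain $0$, $1$ and all values of $L,L_m,\Sigma_{uc}$. Let $\varphi:[0,1]\to[0,1]$ be nondecreasing and fix each element of $V$. Let $T$ be proper, and suppose that $\varphi$ is left-continuous or that $T$ takes finitely many values. Then $\varphi\circ T$ is proper and marks $\varphi\circ(N_T\cap L_m)$.

In particular, if $V$ also contains all values of $A$ and $B$, then every solution can be rounded up to a $V$-valued solution that marks at least as much.

*Proof:* The map $\varphi$ commutes with minima, so $N_{\varphi\circ T}=\varphi\circ N_T$. It preserves (P1), because $\varphi(v)>0$ implies $v>0$. Under either hypothesis it commutes with the suprema in (P2). For the last claim take $\varphi(v)=\min\{a\in V:a\ge v\}$. ∎

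We now describe what a supervisor has to remember. Fix a set $V$ of degrees and a set $\Lambda$ of levels in one of two ways:

- $V=[0,1]$, and $\Lambda$ is the set of rationals in $[0,1)$. This choice is always available.
- $V$ is finite and contains $0$, $1$ and all values of $L,L_m,A,B,\Sigma_{uc}$, and $\Lambda=V\setminus\{1\}$.

In both cases, for $a>b$ in $V$ there is $\alpha\in\Lambda$ with $a>\alpha\ge b$. By Lemma 2 it suffices to consider $V$-valued decisions.

For each $\alpha\in\Lambda$, fix a complete deterministic automaton over $E$, possibly infinite. Its state $z_\alpha(s)$ after $s$ must determine $d(s)$ and which of $L(s),L_m(s),A(s),B(s)$ exceed $\alpha$. One may always take $z_\alpha(s)=(\alpha,s)$. States of different levels are distinct. We write $z\sigma$ for a successor state, and use notation such as $d(z)$ and $L(z)>\alpha$.

Let $h_\alpha(v)$ be $0$ if $v=0$, $1$ if $0<v\le\alpha$, and $2$ if $v>\alpha$. A *configuration* of level $\alpha$ is a pair $(z,j)$, with $z$ a state of that level and $j\in\{0,1,2\}$. Its *$\sigma$-successor under $\gamma$* is $(z\sigma,j')$, where
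$$j'=\begin{cases}\min\{j,h_\alpha(\gamma(\sigma))\},&\text{if }L(z\sigma)>\alpha,\\0,&\text{otherwise.}\end{cases}$$
The initial configuration of level $\alpha$ is $(z_\alpha(\epsilon),2)$ if $L(\epsilon)>\alpha$, and $(z_\alpha(\epsilon),0)$ otherwise. Let $X_0$ be the set of initial configurations of all levels.

By induction from (5), under a policy $T$ the string $s$ leads to
$$x_\alpha(s)=(z_\alpha(s),j),\qquad j=\begin{cases}h_\alpha(N_T(s)),&\text{if }L(s)>\alpha,\\0,&\text{otherwise.}\end{cases}\tag{6}$$
A configuration is *active* if $j=2$. It is *marked* if, in addition, $L_m(z)>\alpha$. Thus $x_\alpha(s)$ is active exactly when $N_T(s)>\alpha$, and marked exactly when $(N_T\cap L_m)(s)>\alpha$.

*Definition 6:* A *node* is a pair $\nu=(X,\gamma)$, where $\gamma$ is a decision and $X$ is a set of configurations, called the *estimate*. Let $U(\nu)$ be the set of configurations reachable from $X$ by zero or more unobservable events under $\gamma$. For $o\in E_o$, let $\nu\cdot o$ be the set of $o$-successors under $\gamma$ of the members of $U(\nu)$.

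The node is *safe* if each $x=(z,j)\in U(\nu)$, of level $\alpha$, satisfies the following.

- (S1) If $A(z)>\alpha$, then $x$ is marked. If $x$ is marked, then $B(z)>\alpha$.
- (S2) If $j=1$, $0<\Sigma_o(\sigma)<d(z)$ and $L(z\sigma)>\alpha$, then $\gamma(\sigma)\le\alpha$.

A set $W$ of nodes defines a graph with vertices $(\nu,x)$, where $\nu\in W$ and $x\in U(\nu)$. Let $x'$ be the $\sigma$-successor of $x$ under the decision of $\nu$. If $\sigma$ is unobservable, there is an edge from $(\nu,x)$ to $(\nu,x')$. Otherwise there is an edge to $(\nu',x')$ for every $\nu'\in W$ with estimate $\nu\cdot\sigma$.

*Definition 7:* A set $W$ of nodes is *viable* if:

1. every node of $W$ is safe;
2. for all $\nu\in W$ and $o\in E_o$, some node of $W$ has estimate $\nu\cdot o$;
3. in the graph of $W$, every vertex with an active configuration can reach a vertex with a marked configuration.

A union of viable sets is viable, so there is a greatest viable set $W^*$.

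Intuitively, each node uses one admissible decision for all levels and for all strings with the same observation. This expresses controllability and observability. Condition 3 lets each configuration choose its own future decisions. The theorem shows that one supervisor can reconcile all these choices.

*Theorem 1 (Range Controllability and Observability Theorem of FDESs):* Let $(L,L_m)$ be any plant, and let $A,B$ be any fuzzy languages.

1. An admissible nonblocking supervisor with $A\subseteq L_{S,m}\subseteq B$ exists if and only if $W^*$ contains a node with estimate $X_0$.
2. Suppose that the plant, $A$ and $B$ are given by max-min automata with $n$ crisp states in total, and that all degrees are rational. Let $k$ be the number of distinct values among $0$, $1$, the entries of the automata and the values of $\Sigma_{uc}$. Then the condition can be decided in $2^{O(k|E|2^n)}$ steps, counting an operation on two degrees as one step. If it holds, a maximal solution with $2^{O(k|E|2^n)}$ memory states can be constructed within the same bound.

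*Proof:* See Appendix A.

*Remark 3:* Bounds on the generated language $L_S/d$ can be added by repeating (S1) for them with "active" in place of "marked". The proof is unchanged. This covers lower bounds of the kind used in [11].

For $A=B=K$, solvability can also be expressed in the form used in [1]. The argument is the classical one of [3], [7].

*Proposition 1:* Put $H=pr(K)$. Some admissible nonblocking supervisor marks $K$ if and only if $H(\epsilon)=L(\epsilon)$, $K=H\cap L_m$, and
$$\min\{H^f(s),\,d(s\sigma)\Sigma_{uc}(\sigma),\,L^f(s\sigma)\}\le H^f(s\sigma),\tag{7}$$
$$\min\{H^f(s),\,H^f(t\sigma),\,L^f(s\sigma)\}\le H^f(s\sigma)\tag{8}$$
for all $\sigma$ and all $s,t$ with $P(s)=P(t)$.

*Proof:* If $S$ is such a supervisor, then $L_S=H^f$ by (4). The two equalities follow from this and (3). Inserting (1) into (2) gives (7). Inserting $S(P(s))(\sigma)\ge L_S(t\sigma)$ gives (8).

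Conversely, define the admissible supervisor
$$S(w)(\sigma)=\max\Bigl\{D(wP(\sigma))\Sigma_{uc}(\sigma),\ \sup_{P(t)=w}H^f(t\sigma)\Bigr\}.$$
We have $H\subseteq L$ and $L_S(\epsilon)=H^f(\epsilon)$. If $L_S(s)=H^f(s)$, then each term in (2) is at least $H^f(s\sigma)$, while (7) and (8) give $L_S(s\sigma)\le H^f(s\sigma)$. Hence $L_S=H^f$, so $L_{S,m}=K$ and (4) holds. ∎

*Example 1:* Let $E=\{u,a,b\}$, $L_m=\{a,b,ua,ub\}$ and $L=pr(L_m)$. Let $\Sigma_{uc}=0$, and let $u,a,b$ have observability degrees $0,0.5,1$. Take $A(a)=0.3$ with $A=0$ elsewhere, and $B(ua)=0.4$ with $B=L_m$ elsewhere.

Only the first decision $(\gamma_u,\gamma_a,\gamma_b)$ matters. The bounds require $\gamma_a\ge0.3$ and $\min\{\gamma_u,\gamma_a\}\le0.4$. Condition (P2) requires $\max\{\gamma_a,\gamma_b\}=1$, and (P1) requires $\gamma_u=0$ or $\gamma_a\le\gamma_u$.

Neither $A$ nor $B$ can be marked exactly. Nevertheless there are two incomparable maximal solutions, $(0,1,1)$ and $(1,0.4,1)$.

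If we change to $A(a)=0.7$ and $\Sigma_{uc}(u)=0.1$, no solution exists. If we then raise $\Sigma_o(a)$ to 1, the decision $(0.4,1,1)$ is a solution. So the observability degrees affect solvability.

## IV. Realization of Supervisors and Its Complexity

### A. Method of Testing and Constructing Supervisors

Assume the hypotheses of Theorem 1(2), and let $V$ consist of the $k$ values listed there. Let $z_\alpha(s)$ record $\alpha$, $d(s)$ and the set of crisp states whose membership after $s$ exceeds $\alpha$.

This is a deterministic automaton, since $(q\odot\sigma)_j>\alpha$ exactly when $q_i>\alpha$ and $\sigma_{ij}>\alpha$ for some $i$. The number $c$ of configurations therefore satisfies
$$c\le3k(|E|+1)2^n.$$

*Step 1:* List the $2^ck^{|E|}$ or fewer nodes, and delete those that are not safe.

*Step 2:* As long as some node violates condition 2 or 3 of Definition 7 with respect to the remaining set, delete it. Answer that a solution exists if and only if a remaining node has estimate $X_0$.

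No node of a viable set is ever deleted, and the final set is viable. Hence the final set is $W^*$.

The construction of a supervisor needs two more notions, which make sense also when $V$ is infinite. A *plan from $X$* is a nonempty finite prefix-closed set $F\subseteq E_o^*$ with a labelling $\nu:F\to W^*$. Here $\nu(\epsilon)$ has estimate $X$, and $\nu(wo)$ has estimate $\nu(w)\cdot o$. The *run* of $x\in X$ on a string is obtained by taking successors under the decisions of the plan.

For a node $\nu$, let $I(\nu)$ be the set of pairs $(\alpha,\sigma)$ such that some configuration of level $\alpha$ in $U(\nu)$ has an active $\sigma$-successor. The *weight* of a plan is $\sum_{w\in F}|I(\nu(w))|$.

*Step 3:* For each estimate $X$ occurring in $W^*$, use Lemma 3 in Appendix A to find a plan from $X$, with domain $F_X$, and a string $t_x$ for each active $x\in X$. They are chosen so that $P(t_x)\in F_X$ and the run of $x$ on $t_x$ ends in a marked configuration.

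Call a plan from $X$ with domain $F_X$ *good* if it has this property for the same strings $t_x$. Choose a good plan $\pi_X$ of greatest weight.

The policy $T$ starts with $\pi_{X_0}$. Whenever the observation leaves the current plan, with new estimate $Y$, it starts $\pi_Y$. The output is $S_T$.

*Remark 4:* Since $k\le|E|n^2+2n+|E|+2$, the cost for a fixed event set is $2^{2^{O(n)}}$, however many degrees occur. Using sets of fuzzy states as estimates would put $k^n$, rather than $k2^n$, in the exponent.

### B. Lower Bounds

*Theorem 2:* Consider the problem of deciding whether a solution exists, with all degrees rational.

1. For max-min automata it is 2EXPTIME-complete. Hardness holds for a fixed event set, degrees in $\{0,1\}$, $A\equiv0$ and $B\equiv1$. Under these restrictions there are, for all large $n$, solvable instances with $O(n)$ crisp states in which every solution needs $2^{2^{\Omega(n)}}$ memory states.
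2. For max-min automata with $\Sigma_o(\sigma)>0$ for all $\sigma$, it is EXPTIME-complete.
3. For max-min automata with $A=B$, it is PSPACE-complete.
4. For max-product automata it is undecidable, even with $A=B$ and full observation. Indeed, the controllability condition (7) is undecidable for them.

*Proof:* See Appendix B.

Part 4 shows that the test of fuzzy controllability given in [5] for max-min automata has no counterpart for max-product automata.

### C. Application to Best Approximation

Define the *error* of $S$ with respect to $K$ as $\sup_s|L_{S,m}(s)-K(s)|$. Proposition 1 says when the error can be zero. Theorem 1 yields its least value.

*Corollary 1:* Let the plant and $K$ be given by max-min automata, with all degrees rational, and suppose that some admissible nonblocking supervisor exists. Let $V$ consist of $0$, $1$, the entries of the automata and the values of $\Sigma_{uc}$. Then the least error of such a supervisor exists and belongs to
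$$\Theta=\{|a-b|,\ |a-b|/2:\ a,b\in V\}.$$
This error, and a finite-state supervisor attaining it, can be computed in doubly exponential time.

*Proof:* The error is at most $\eta$ exactly when $S$ is a solution for $A=\max\{K-\eta,0\}$ and $B=\min\{K+\eta,1\}$. Nondecreasing maps commute with max and min, so automata for these bounds are obtained by transforming the entries of the automaton for $K$.

Suppose that a solution exists for $\eta$. By Lemma 2 there is one, $T$, with finitely many values. Let $\eta'$ be the largest element of $\Theta$ not exceeding $\eta$, and put
$$\varphi(v)=\max\bigl(\{b\in V:b\le v\}\cup\{b-\eta':b\in V,\ b-\eta\le v\}\bigr).$$
For $a,b\in V$, the inequality $b-a\le\eta$ implies $b-a\le\eta'$, and $b-a\le2\eta$ implies $b-a\le2\eta'$.

The first implication shows that the nondecreasing map $\varphi$ fixes $V$. Now let $a\in V$ and $|v-a|\le\eta$. Taking $b=a$ gives $\varphi(v)\ge a-\eta'$, and the two implications give $\varphi(v)\le a+\eta'$.

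By Lemma 2, $\varphi\circ T$ is proper and has error at most $\eta'$. It remains to apply Theorem 1(2) to each element of $\Theta$. ∎

*Example 2:* Take the original data of Example 1, with $K=B$. If $\gamma_u=0$, the error is 1. Otherwise $\gamma_a\le\gamma_u$, so the error is at least $\max\{1-\gamma_a,|\gamma_a-0.4|\}\ge0.3$. The decision $(1,0.7,1)$ attains $0.3=(1-0.4)/2$.

## V. Concluding Remarks

We have extended the Controllability and Observability Theorem of FDESs from one specification to a range of specifications, after amending two conventions of the model. For max-min automata the resulting test also constructs a maximal solution, and its doubly exponential order cannot be improved in the worst case. For max-product automata no general test exists. It would be of interest to identify subclasses of max-product automata, such as deterministic ones, for which nonblocking range control is decidable.

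## Appendix A: Proof of Theorem 1

A $V$-valued policy $T$ determines nodes $\nu_T(w)=(X_w,T(w))$, where $X_\epsilon=X_0$ and $X_{wo}=\nu_T(w)\cdot o$. By induction,
$$U(\nu_T(w))=\{x_\alpha(s):\alpha\in\Lambda,\ P(s)=w\}.$$
The estimate $X_w$ consists of those $x_\alpha(s)$ in this set for which $s$ is empty or ends in $E_o$.

Condition (S1) holds at all these nodes exactly when $A\subseteq N_T\cap L_m\subseteq B$. Next, (P1) fails at $s,\sigma$ exactly when $d(s\sigma)<d(s)$ and some $\alpha\in\Lambda$ satisfies
$$0<N_T(s)\le\alpha<\min\{L(s\sigma),T(P(s))(\sigma)\}.$$
Since $L(s)\ge L(s\sigma)$, by (6) this is precisely a failure of (S2) at $x_\alpha(s)$. Also, $pr(N_T\cap L_m)\subseteq N_T$ always holds. We obtain the following criterion.

(∗) *$T$ is a solution if and only if all nodes $\nu_T(w)$ are safe and, whenever $x_\alpha(s)$ is active, $x_\alpha(st)$ is marked for some $t$.*

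**1. Necessity.** By Lemmas 1 and 2, we may take a $V$-valued solution $T$. The set $\{\nu_T(w):w\in E_o^*\}$ satisfies condition 2 of Definition 7 by construction, and conditions 1 and 3 by (∗). It is thus viable. Hence *all nodes of every $V$-valued solution lie in $W^*$*, including one with estimate $X_0$.

**2. Sufficiency.** Say that a plan with domain $F$ *completes* $(x,s)$ if, for some $t$ with $P(st)\in F$, the run of $x$ on $st$ ends in a marked configuration.

*Lemma 3:* Consider a plan from $X$ with domain $F$. Let $x\in X$ and $P(s)\in F$, and suppose that the run of $x$ on $s$ ends in an active configuration.

1. Either the plan completes $(x,s)$, or there are $t\in E^*$ and $o\in E_o$ such that $P(st)\in F$, $P(sto)\notin F$, and the run of $x$ on $sto$ ends in an active configuration.
2. The plan can be extended to one that completes $(x,s)$. If the graph of $W^*$ has finitely many vertices, say $g$, then at most $g$ words need to be added.

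*Proof:* Let $y$ be the end of the run. By condition 3, there is a path from $(\nu(P(s)),y)$ to a marked configuration. All configurations on this path are active, since $j$ never increases.

Up to and including its first observable event, the path uses only the decision of $\nu(P(s))$, and so agrees with the plan. If it has no observable event, the plan completes $(x,s)$. Otherwise we reach an active configuration at a longer observation. We repeat this argument while the observation stays in $F$. As $F$ is finite, part 1 follows.

In the second alternative, the active configuration $y'$ that we reach lies in $\nu(P(st))\cdot o$. By condition 2, some $\nu'\in W^*$ has this estimate. Take a shortest path from $(\nu',y')$ to a marked configuration. Label $P(sto)$ by $\nu'$, and label the further observations along this path by its successive nodes. None of these words lies in $F$, because $F$ is prefix-closed. This proves part 2. ∎

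Suppose now that $W^*$ has a node with estimate $X_0$, and start from the plan consisting of this node. Enumerate the countable set $\Lambda\times E^*$.

At stage $(\alpha,s)$, use condition 2 to extend the plan until its domain contains $P(s)$. If the run of the initial configuration $x$ of level $\alpha$ on $s$ ends in an active configuration, use Lemma 3 to extend the plan so that it completes $(x,s)$.

No label is ever changed. The union of these plans is therefore a policy with all its nodes in $W^*$, and it is a solution by (∗). Together with Lemma 1, this proves part 1 of the theorem.

**3. The policy of Step 3 is a solution.** Assume the hypotheses of part 2. The graph of $W^*$ has $g\le c\,2^ck^{|E|}$ vertices. Starting from a one-node plan and applying Lemma 3 to $(x,\epsilon)$ for each active $x\in X$ gives the strings $t_x$ and a domain with $|F_X|\le1+cg$.

By condition 2, each estimate at which a new plan is started occurs in $W^*$. So $T$ is well defined, and all its nodes lie in $W^*$. It partitions $E_o^*$ into *blocks* $w_0F_X$, on each of which it follows $\pi_X$.

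Let $x_\alpha(s)$ be active, and apply Lemma 3(1) in the block containing $P(s)$. Either some extension of $s$ has a marked configuration, or some extension has an active configuration $x$ in the initial estimate of a following block. In the second case, appending $t_x$ gives a marked configuration. By (∗), $T$ is a solution.

**4. Maximality.** Let $T'$ be a solution that marks at least as much as $T$. By Lemma 2 we may assume that $T'$ is $V$-valued. Write $N=N_T$ and $N'=N_{T'}$. By (P2), $N\subseteq N'$. Put
$$\mu(w,\sigma)=\max_{P(s)=w}N(s\sigma),$$
and define $\mu'$ from $N'$ in the same way. Since $N(s\sigma)\le\mu(P(s),\sigma)\le T(P(s))(\sigma)$, we have
$$N(s\sigma)=\min\{N(s),\,L(s\sigma),\,\mu(P(s),\sigma)\},\tag{9}$$
and likewise for $N'$. It therefore suffices to prove $\mu=\mu'$.

We have $\mu\le\mu'$ and $I(\nu_T(w))=\{(\alpha,\sigma):\mu(w,\sigma)>\alpha\}$, and likewise for $T'$. Hence
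$$|I(\nu_T(w))|\le|I(\nu_{T'}(w))|,$$
with strict inequality whenever $\mu(w,\cdot)\ne\mu'(w,\cdot)$.

Suppose that such a $w$ exists. Choose a shortest one, and let $w_0F_X$ be its block. The functions $\mu$ and $\mu'$ agree at all proper prefixes of $w_0$. By (9), $N$ and $N'$ agree on every string with projection $w_0$ that is empty or ends in $E_o$. By (6), $T'$ also has estimate $X$ at $w_0$.

The nodes of $T'$ lie in $W^*$, as shown in the proof of necessity. On the block they therefore form a plan from $X$ with domain $F_X$. This plan is good, because each active $x=x_\alpha(s)\in X$ satisfies
$$(N'\cap L_m)(st_x)\ge(N\cap L_m)(st_x)>\alpha.$$
Its weight exceeds that of $\pi_X$, a contradiction. Thus $N=N'$, and $T$ is maximal.

**5. Cost.** Since $k^{|E|}=2^{O(k|E|)}$, both $2^c$ and $g$ are $2^{O(k|E|2^n)}$. Steps 1 and 2 and the construction in Lemma 3 consist of graph searches whose total cost is polynomial in these quantities.

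The first components of the configurations in a run do not depend on the decisions, and one good plan is known. Hence a plan is good exactly when the following holds for every active $x\in X$, of level $\alpha$, and every prefix $u\sigma$ of $t_x$: its decision at $P(u)$ gives $\sigma$ a degree above $\alpha$.

These are separate constraints on the individual words of $F_X$. So $\pi_X$ can be found from the leaves upwards. Put $v(w,\nu)=-\infty$ if $\nu$ violates a constraint at $w$, and otherwise
$$v(w,\nu)=|I(\nu)|+\sum_{o:\,wo\in F_X}\max\{v(wo,\nu'):\nu'\in W^*\text{ has estimate }\nu\cdot o\}.$$
Maximizing $v(\epsilon,\nu)$ over the nodes with estimate $X$, and tracing back, gives $\pi_X$ at polynomial cost.

Finally, $S_T$ needs to store only a pair $(X,w)$ with $w\in F_X$, since the current value of $D$ is recorded in the current estimate. There are at most $2^c(1+cg)$ such pairs. This proves part 2. ∎

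## Appendix B: Proof of Theorem 2

**1. The general max-min case.** Membership in 2EXPTIME follows from Theorem 1.

For hardness we use the fact that alternating exponential space equals 2EXPTIME [15]. Fix an alternating single-tape machine $\mathcal M$ that decides a 2EXPTIME-complete language in exponential space. We may assume the following:

- all computations halt;
- existential and universal steps alternate, starting with an existential step;
- each machine configuration has a 0-successor and a 1-successor, possibly equal;
- a halting configuration is its own successor.

For an input $y$, choose $p$ polynomial in $|y|$ so that machine configurations can be written as words of length $m-2$ over a fixed alphabet $\Delta$, where $m=2^p-3$. The initial one is $C_0=\triangleright\, y\,\square\cdots\square\,\triangleleft$, where $\triangleright$ also carries the initial state. A symbol of the $b$-successor is a fixed function $f_b$ of the symbols in that cell and its two neighbors. Letters beyond the end markers are ignored.

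*Plays.* Let $\Omega=\Delta\cup\{\#,e_0,e_1,a_0,a_1\}$, and call the last four symbols *choice letters*. A *play* is an infinite word
$$\#\,a_{b_0}C_0\ \#\,e_{b_1}C_1\ \#\,a_{b_2}C_2\ \cdots,$$
where $C_j$ is the $b_j$-successor of $C_{j-1}$ and $b_0$ is arbitrary.

Let $\Delta'$ be $\Delta$ without the symbols that carry the rejecting state. Let $R$ be the set of finite prefixes of words in
$$\#\{a_0,a_1\}\triangleright y\,\square^*\triangleleft\ \bigl(\#\{e_0,e_1\}\Delta'^*\,\#\{a_0,a_1\}\Delta'^*\bigr)^\omega .$$
It has a deterministic automaton with $O(|y|+1)$ states.

Call a word $v_0\cdots v_r$, with $r\ge3$, *bad* in either of two cases:

- $v_0\cdots v_{r-2}$ does not contain exactly one $\#$;
- $v_1\in\Delta$, and either no choice letter follows $v_1$, or $v_r\ne f_b(v_0,v_1,v_2)$, where $b$ is the subscript of the first choice letter after $v_1$.

The bad words form a fixed regular language. Put $\ell=m+2=2^p-1$. No play has a bad factor of length $\ell$.

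Conversely, an infinite word with all prefixes in $R$ and no bad factor of length $\ell$ is a nonrejecting play. Indeed, the first test places the symbols $\#$ exactly $m$ apart. Then $R$ fixes $C_0$, and the second test fixes each subsequent $C_j$.

*The plant.* Let $E=\Omega\cup\{0,1,\dashv\}$. The events $0,1,\dashv$ are unobservable, and the others are fully observable. The events $0,1,\dashv,a_0,a_1$ are fully uncontrollable, and the others are fully controllable. Let $J$ consist of the strings
$$\beta_1v_1\cdots\beta_rv_r\dashv\qquad(r\ge1,\ \beta_i\in\{0,1\}^*,\ v_1\cdots v_r\in R).$$
Such a string is an *accusation* if it meets three requirements:

- all blocks $\beta_i$ have length $p$;
- read in binary, least significant bit first, they form the sequence $0,\dots,0,1,2,\dots,\ell$, with any number of initial zeros, possibly none;
- the last $\ell$ letters $v_i$ form a bad word.

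Let $L=pr(J)$, and let $L_m$ be $J$ without the accusations. A string of $J$ belongs to $L_m$ exactly when at least one of the following holds:

- (i) some block has length different from $p$;
- (ii) $\beta_1>1$ or $\beta_r\ne\ell$;
- (iii) two consecutive blocks are not both zero and $\beta_{i+1}\ne\beta_i+1$;
- (iv) the letters that follow nonzero blocks form a word that is not bad.

Each test has a nondeterministic automaton with $O(p)$ states. In view of (i), the other automata need to be correct only when all blocks have length $p$.

For (iii), guess $i$ and check that one of the two blocks contains a 1. Then either verify that $\beta_i$ is all ones, or propagate the carry to a guessed bit, move $p+1$ letters forward, and find a bit that differs from that of $\beta_i+1$.

Intersect the union of these automata with a trim deterministic automaton for $J$, and add a disjoint unmarked automaton for $L$. This gives a max-min automaton for $(L,L_m)$ with entries in $\{0,1\}$ and $O(p(|y|+1))$ states.

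*Correctness.* Take $A\equiv0$ and $B\equiv1$. Since $d\equiv1$, condition (P1) is void. By Lemma 2 it suffices to consider crisp policies.

Suppose that $\mathcal M$ accepts $y$, and fix a winning existential strategy. Let the policy enable the uncontrollable events, together with the next letter of the play prescribed by the strategy when that letter is controllable.

Every generated string then projects to a prefix of a nonrejecting play, so no accusation is generated. A generated string that does not end in $\dashv$ can be continued by a next letter of the play and then by $\dashv$. The policy is therefore nonblocking.

Conversely, take a crisp nonblocking policy, and let $Y$ be the set of projections of its generated strings. The events $0,1,\dashv$ cannot be disabled, so a string of $L$ is generated exactly when its projection lies in $Y$. The prefix-closed set $Y\subseteq R$ contains $\epsilon$ and has three properties.

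- Every $w\in Y$ has a one-letter extension in $Y$. Indeed, $w0$ is generated and cannot be completed without another letter of $\Omega$.
- No word of $Y$ ends in a bad word of length $\ell$. Otherwise an accusation would be generated, and an accusation is unmarked and has no continuation.
- If $w\in Y$ and $wa_b\in R$, then $wa_b\in Y$.

Thus every word of $Y$ lies on an infinite branch of $Y$, every such branch is a nonrejecting play, and both universal choices are always present. Since all computations halt, $\mathcal M$ accepts $y$.

*Memory.* Apply the same construction to the empty input and to a deterministic machine that counts in binary through all contents of its tape and then accepts. The plant has $O(p)$ states, and a solution exists.

Take any finite-memory solution. Since $d\equiv1$, the crisp policy obtained from it by Lemmas 1 and 2 is computed by the same memory. Follow a branch of its set $Y$ up to the choice letter preceding $C_j$, where $j\ge1$.

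For each of the next $m-2$ steps, $R$ permits every letter of $\Delta'$, but $Y$ permits only the next letter of $C_j$. So the policy enables exactly that letter of $\Delta'$. The memory state before $C_j$ therefore determines $C_j$. There are $2^{2^{\Omega(p)}}$ different words $C_j$, and hence at least that many memory states.

**2. Positive observability degrees.** Here $P$ is the identity. By (6), the estimate after $s$ is determined by $d(s)$, $N_T(s)$ and the fuzzy states of the three automata. At most $(|E|+1)k^{n+1}$ estimates are thus reachable from $X_0$. Steps 1 and 2, restricted to these estimates, take exponential time.

For hardness, use the fact that alternating polynomial space equals EXPTIME [15], so that $m$ and $\ell=m+2$ are polynomial. Make all events fully observable, and let $J$ consist of the strings $0v_1\cdots0v_r\dashv$ with $r\ge1$ and $v_1\cdots v_r\in R$. Call such a string an accusation if $r\ge\ell$ and its last $\ell$ letters $v_i$ form a bad word.

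An automaton of polynomial size marks the other strings of $J$: it checks that $r<\ell$, or guesses where the last $\ell$ letters begin. The preceding correctness proof applies, with $Y$ the set of words $v_1\cdots v_r$ for which $0v_1\cdots0v_r$ is generated.

**3. One specification.** A max-min automaton for $pr(K)$ is obtained in polynomial time by changing the marking vector. The new marking degree of a state is the greatest degree to which some string is marked from that state.

A violation of the conditions of Proposition 1 can be found by guessing $s$ and $t$ letter by letter, keeping their projections equal. Only $d(s)$ and the current fuzzy states need to be stored. Since nondeterministic polynomial space equals PSPACE [18], the problem is in PSPACE.

For hardness, take $L=L_m\equiv1$, with all events fully observable and fully uncontrollable. The only achievable specification is $K\equiv1$. Deciding whether a nondeterministic automaton accepts every string is PSPACE-hard [17].

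**4. Max-product automata.** Krob [16] proved that it is undecidable whether two automata weighted over $(\mathbb N\cup\{\infty\},\min,+)$ define the same function. Replacing each weight $i$ by $2^{-i}$, with $2^{-\infty}=0$, turns them into max-product automata. Equality amounts to two inclusions, so $K_1\subseteq K_2$ is undecidable for fuzzy languages given by max-product automata over an alphabet $\Omega$.

Add a new event $\dashv$. For such a language $K$, define $\widehat K(s)=1$ and $\widehat K(s\dashv)=K(s)$ for $s\in\Omega^*$, and let $\widehat K=0$ elsewhere.

An automaton that generates and marks $\widehat K$ is obtained as follows. Add a state of initial degree 1 with loops of degree 1 on $\Omega$. Add a state without outgoing transitions, entered by $\dashv$ with the old marking degrees. Then mark all states with degree 1.

Take $L=L_m=\widehat{K_1\cup K_2}$ and $A=B=\widehat{K_2}$, with all events fully observable and fully uncontrollable. Every admissible supervisor generates and marks $L$, and is nonblocking. So a solution exists exactly when $K_1\subseteq K_2$.

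All conditions of Proposition 1 other than (7) hold in these instances. Hence (7) is itself undecidable. ∎

## References

[1] D. Qiu and F. Liu, "Fuzzy discrete event systems under fuzzy observability and a test-algorithm," arXiv:cs/0605107; journal version in *IEEE Trans. Fuzzy Syst.*, vol. 17, 2009. Our comments refer to the arXiv text.

[2] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[3] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inform. Sci.*, vol. 44, 1988.

[4] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[5] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[6] Y. Cao and M. Ying, "Supervisory control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

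[7] Y. Cao and M. Ying, "Observability and decentralized control of fuzzy discrete-event systems," *IEEE Trans. Fuzzy Syst.*, vol. 14, 2006.

[8] K. Schmidt and Y. Boutalis, "Computation of supremal controllable sublanguages and infimal controllable superlanguages for fuzzy discrete event systems," in *Proc. Mediterranean Conf. Control and Automation*, 2008.

[9] W. Deng and D. Qiu, "Supervisory control of fuzzy discrete event systems for simulation equivalence," arXiv:1610.02465.

[10] X. Yin and S. Lafortune, "Synthesis of maximally permissive supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[11] X. Yin and S. Lafortune, "Synthesis of maximally permissive nonblocking supervisors for the lower bound containment problem," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[12] A. Arnold, A. Vincent, and I. Walukiewicz, "Games for synthesis of controllers with partial observation," *Theoret. Comput. Sci.*, vol. 303, 2003.

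[13] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, 1984.

[14] L. M. Tabajara and M. Y. Vardi, "LTLf synthesis under partial observability: From theory to practice," arXiv:2009.10875, 2020.

[15] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[16] D. Krob, "The equality problem for rational series with multiplicities in the tropical semiring is undecidable," *Int. J. Algebra Comput.*, vol. 4, 1994.

[17] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," in *Proc. 13th Symp. Switching and Automata Theory*, 1972.

[18] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.
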